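# THE ORDER OF THE OBSERVATIONS IN SEMI-RECURSIVE MULTIVARIATE KERNEL-TYPE REGRESSION ESTIMATION

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ can be fed to the semi-recursive kernel regression estimator in $n!$ orders. We determine what these orders can produce. We assume a periodic covariate, the Gaussian kernel, bandwidths $h_n\propto n^{-a}$ with $0<a<\min(1/4,1/d)$, and a bounded noisy response in a regular model of smoothness $s>2$ with nonconstant regression function. Among stepsizes equivalent to $(\beta_0/n,\gamma_0/n)$, only $\beta_0=\gamma_0=1$ prevents a reordering from making the estimator converge to a wrong curve. For the stepsizes $(1/n,1/n)$, we find the almost sure limit set of the errors at the scale $h_n^2$. The uniform error of the best order depends on the sign of a variational constant $\Lambda$: it is equivalent to $|\Lambda|h_n^2/2$ if $\Lambda<0$, and is $O(h_n^s+n^{-1})$ if $\Lambda>0$. With uniform design and independent additive noise, the sign changes at a single noise level. For $a=1/(d+4)$, a data-driven order attains the rate $(\log n/n)^{s/(2s+d)}$ above this level, whereas below it no order improves on $n^{-2/(d+4)}$.

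*2010 Mathematics Subject Classification.* Primary 62G08, 62L20, 60F15.

*Key words and phrases.* Nonparametric regression; Stochastic approximation algorithm; Permutations; Rearrangement; Bias reduction.

## 1. Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ is $d$-dimensional with density $f$. Given a measurable function $\varphi$, put $V=\varphi(Y)$ and $V_i=\varphi(Y_i)$. The function to be estimated is
$$r(x)=\mathbb E[\varphi(Y)\mid X=x].$$

A semi-recursive estimator of $r$ is a ratio whose two terms are updated one observation at a time. Such estimators go back at least to Devroye and Wagner (1980) [3]. Mokkadem *et al.* (2009) [10] studied the denominator as a stochastic approximation algorithm, and Slaoui (2016) [13] treated the ratio. Slama, Slaoui and Fathallah (2022) [12] gave the multivariate kernel-type version with two stepsizes $(\beta_n)$ and $(\gamma_n)$. They recommend $\beta_n=\gamma_n=1/n$ and a bandwidth of order $n^{-1/(d+4)}$, obtain the rate $n^{-2/(d+4)}$, and compare their estimator with that of Nadaraya and Watson on two stored datasets.

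A stored dataset can be read in any order. This is irrelevant to the Nadaraya–Watson estimator, but in the recursion the position of an observation fixes both its weight and its bandwidth. For a permutation $\tau$ of $\{1,\dots,n\}$, called an *order*, start from $a_0^\tau=f_0^\tau=0$ and set, for $k\le n$,
$$\begin{aligned}a_k^\tau(x)&=(1-\beta_k)a_{k-1}^\tau(x)+\beta_kV_{\tau(k)}\mathbf K_{h_k}(x-X_{\tau(k)}),\\ f_k^\tau(x)&=(1-\gamma_k)f_{k-1}^\tau(x)+\gamma_k\mathbf K_{h_k}(x-X_{\tau(k)}),\end{aligned}\qquad r_n^\tau=\frac{a_n^\tau}{f_n^\tau},\tag{1}$$
where $\mathbf K_h=h^{-d}\mathbf K(\cdot/h)$. The estimator of [12] corresponds to the identity. We ask how much harm, and how much good, can be done by changing $\tau$ alone.

Dependence on the order has been studied for other algorithms. Tokdar *et al.* (2009) [15] average a recursive mixture estimate over permutations. For stochastic gradient descent, Shumailov *et al.* (2021) [11] construct harmful orders, and Lu *et al.* (2022) [9] construct favorable ones by vector balancing.

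Several ways of improving on the rate of a second-order kernel are also known. Abramson (1982) [1] and Hall (1990) [8] reduce bias by letting the bandwidth depend on the observation, an idea that we use. Doosti and Hall (2016) [4] perturb or reweight the data so that a positive-kernel density estimator imitates a better one. Gu and Lafferty (2012) [7] use local polynomials in a sequential setting. In our problem the data, the kernel, the stepsizes and the list of bandwidths are all fixed. This constraint creates a threshold in the noise level. To our knowledge, the range of (1) over all orders has not been described before.

## 2. Assumptions and Notations

**Assumptions:**

$(A_1)$ $X$ takes values in $\mathbb T=\mathbb R^d/\mathbb Z^d$, $\mathbf K$ is the standard Gaussian density, and $\mathbf K_h$ is periodized.

$(A_2)$ (i) $h_n=h_1n^{-a}$, with $h_1>0$ and $0<a<\min(1/4,1/d)$.
(ii) $\beta_n,\gamma_n\in(0,1]$, $n\beta_n\to\beta_0$ and $n\gamma_n\to\gamma_0$, with $\beta_0,\gamma_0\in(0,\infty)$.

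$(A_3)$ (i) $f$ and $r$ belong to the Hölder space $C^s(\mathbb T)$ for some $s>2$, $f$ is positive, and $r$ is not constant.
(ii) $|V|\le M$, and $\sigma^2(x)=Var[V\mid X=x]$ is bounded away from zero.
(iii) The conditional law of $V$ given $X=x$ is Lipschitz in $x$ for the Wasserstein distance $W_1$.

These assumptions hold throughout. Periodicity removes boundary effects. Assumption $(A_2)$ includes $a=1/(d+4)$, and $(A_3)$(iii) follows from $(A_3)$(i) for binary responses and for independent additive noise.

**Definition 2.1.** A *key* is a random variable $U$, uniform on $(0,1)$, defined jointly with $(X,V)$ on a possibly enlarged probability space. To *sort by $U$* is to extend the sample to independent copies $(X_i,V_i,U_i)$ and to read it by increasing $U_i$.

For an integrable variable $\xi$, let $\xi^\downarrow(u)$ be its quantile of order $1-u$, and put
$$\mathcal H(\xi)=\int_0^1u^{-2a}\xi^\downarrow(u)\,du\in(-\infty,\infty].\tag{2}$$
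Up to a factor, this is the proportional hazards functional of Wang (1995) [16]. On variables with $\mathcal H(|\xi|)<\infty$, the rearrangement inequality gives $\mathcal H(\xi)=\max\mathbb E[U^{-2a}\xi]$, the maximum being over uniform variables $U$ coupled with $\xi$. Hence $\mathcal H$ is monotone and sublinear there.

With $\Delta$ the Laplacian, we write
$$\ell_\psi=2\nabla r\cdot\nabla\psi+\psi\Delta r,\qquad \xi_\psi=(V-r(X))\Delta\psi(X)-\ell_\psi(X),\tag{3}$$
$$\begin{aligned}\mathcal C&=\big\{b\in C(\mathbb T):\ 2\,\mathbb E[b(X)\psi(X)]\le\mathcal H(\xi_\psi)\text{ for all }\psi\in C^\infty(\mathbb T)\big\},\\ \Lambda&=\inf\big\{\mathcal H(\xi_\psi):\ \psi\in C^\infty(\mathbb T),\ \mathbb E|\psi(X)|=1\big\}.\end{aligned}\tag{4}$$
The norms $\|\cdot\|_p$ refer to Lebesgue measure, and $\operatorname{dist}$ refers to $\|\cdot\|_\infty$.

## 3. Main results of $r_n^\tau$

We first identify the curves to which a reordering can make the estimator converge.

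**Theorem 3.1.** *(Possible limits) Under $(A_1)$–$(A_3)$, with probability one, the finite functions that are limits in measure of $r_n^{\tau_n}$, for some sequence of orders $(\tau_n)$, are exactly the functions*
$$\rho_U(x)=\frac{\beta_0\,\mathbb E[U^{\beta_0-1}V\mid X=x]}{\gamma_0\,\mathbb E[U^{\gamma_0-1}\mid X=x]},\qquad U\text{ a key}.\tag{5}$$
*For each key $U$, sorting by $U$ gives the limit $\rho_U$ almost surely.*

For example, if $d=1$ and the data are sorted by $X\in[0,1)$, the limit is $(\beta_0/\gamma_0)\,\mathbb P[X\le x]^{\beta_0-\gamma_0}\,r(x)$.

**Corollary 3.1.** *Under $(A_1)$–$(A_3)$, $r$ is the only possible limit if and only if $\beta_0=\gamma_0=1$. If $\beta_0\ne1$, every measurable $\rho$ with*
$$|\rho(x)-r(x)|\le\frac{|1-\beta_0|}{1+\beta_0}\,\frac{\sigma^2(x)}{2M}$$
*is a possible limit.*

This gives a new reason for the choice of stepsizes made in [12]. **All the remaining results concern $\beta_n=\gamma_n=1/n$.** Even then, an order can prevent convergence.

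**Proposition 3.1.** *(Worst order) Under $(A_1)$–$(A_3)$, with $\beta_n=\gamma_n=1/n$, almost surely $\liminf_n\max_\tau\|r_n^\tau-r\|_2>0$.*

The next theorem describes the orders whose error has the size of the usual bias.

**Theorem 3.2.** *(Limit set of the errors) Under $(A_1)$–$(A_3)$, with $\beta_n=\gamma_n=1/n$, almost surely, for every $b\in C(\mathbb T)$,*
$$\lim_{n\to\infty}\min_\tau\Big\|\frac{r_n^\tau-r}{h_n^2}-b\Big\|_\infty=\operatorname{dist}(b,\mathcal C)=\sup_{\substack{\psi\in C^\infty\\ \mathbb E|\psi(X)|\le1}}\Big\{\mathbb E[b(X)\psi(X)]-\tfrac12\mathcal H(\xi_\psi)\Big\}.\tag{6}$$
*In particular, $\mathcal C$ is the set of uniform limits of the sequences $h_n^{-2}(r_n^{\tau_n}-r)$.*

*Remark 3.1.* The stochastic error does not appear in (6), although its usual size $(nh_n^d)^{-1/2}$ is at least of order $h_n^2$ when $a\ge1/(d+4)$. The proof cancels it by rearranging only the last $o(n)$ observations.

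## 4. Optimal choice of the order

**Theorem 4.1.** *(Best order) Under $(A_1)$–$(A_3)$, with $\beta_n=\gamma_n=1/n$, the following hold almost surely.*

(1) ***For the case $\Lambda\le0$:***
$$\lim_{n\to\infty}h_n^{-2}\min_\tau\|r_n^\tau-r\|_\infty=|\Lambda|/2.$$
*If $\Lambda<0$, then also $\liminf_nh_n^{-2}\min_\tau\|r_n^\tau-r\|_2>0$.*

(2) ***For the case $\Lambda>0$:***
$$\min_\tau\|r_n^\tau-r\|_\infty=O(h_n^s+n^{-1}).$$

The minimizing order may depend on $r$, which is why its error can be smaller than $n^{-1/2}$. In the additive model, the favorable case is the one with more noise.

**Theorem 4.2.** *(Critical noise level) Let $a$, $f$ and $r$ be as in $(A_2)$(i) and $(A_3)$(i). Let $V=r(X)+\sigma\varepsilon$, where $\varepsilon$ is bounded, independent of $X$, centered and of variance one. Assume that*
$$\mathcal H(\Delta r(X))>0\quad\text{and}\quad\mathcal H(-\Delta r(X))>0.\tag{7}$$
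*Then there is $\sigma_*\in(0,\infty)$ such that $\Lambda<0$ for $0<\sigma<\sigma_*$ and $\Lambda>0$ for $\sigma>\sigma_*$. If $X$ is uniform and $\varepsilon$ is symmetric, then*
$$\sigma_*\le\frac{\max r-\min r}{2(1-2a)\mathcal H(\varepsilon)}.$$

*Remark 4.1.* Condition (7) is necessary for $\Lambda>0$, as one sees by taking $\psi=\pm1$. It always holds for the uniform design, because $\Delta r(X)$ is then centered and nonconstant.

## 5. Order selection

Let $\check r_n$ be a pilot estimator such that, almost surely,
$$\|\check r_n-r\|_\infty=O\big((\log n/n)^{s/(2s+d)}\big).$$
A ratio of kernel estimators of sufficiently high order has this property; see Einmahl and Mason (2005) [5]. By Stone (1982) [14], this is the optimal uniform rate for smoothness $s$. Let $\hat\tau$ minimize $\|r_n^\tau-\check r_n\|_\infty$.

**Corollary 5.1.** *Under $(A_1)$–$(A_3)$, with $\beta_n=\gamma_n=1/n$ and $a=1/(d+4)$, almost surely,*
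$$\|r_n^{\hat\tau}-r\|_\infty=\begin{cases}O\big((\log n/n)^{s/(2s+d)}\big)&\text{if }\Lambda>0,\\ \big(|\Lambda|/2+o(1)\big)h_n^2&\text{if }\Lambda\le0.\end{cases}$$

Thus, when $\Lambda>0$, the unmodified algorithm of [12] beats the rate $n^{-2/(d+4)}$ on a suitably ordered file. The choice of $\hat\tau$ uses the whole sample, and we make no claim about its computational cost. It must also use the responses.

**Proposition 5.1.** *Under $(A_1)$–$(A_3)$, with $\beta_n=\gamma_n=1/n$, let $\tau_n$ depend only on $X_1,\dots,X_n$ and on randomness independent of the sample. Then almost surely $\liminf_nh_n^{-2}\|r_n^{\tau_n}-r\|_2>0$.*

## 6. Conclusion

Under our assumptions, $\beta_0=\gamma_0=1$ is the only choice for which the order of the data cannot create a false limit. With the stepsizes $(1/n,1/n)$, the order can still destroy consistency or cancel the stochastic error. It can also cancel the leading bias, and this is possible exactly when $\Lambda\ge0$. The construction uses the semigroup property of the Gaussian kernel. Other kernels and designs with a boundary are not treated here.

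## 7. Proofs

By scaling, we take $M=1$. Fix $2<s'<\min(s,3)$ and write
$$h=h_n,\quad t_k=h_k^2,\quad p_t=\mathbf K_{\sqrt t},\quad \bar w=(1-2a)^{-1},$$
$$Z=(1,V),\quad F=(f,rf),\quad F_n^\tau=(f_n^\tau,a_n^\tau),\quad \mu_n=\frac1n\sum_{i=1}^nZ_i\delta_{X_i}.$$
Components of pairs are indexed by $0$ and $1$. We have $p_t*p_{t'}=p_{t+t'}$ and $\partial_tp_t=\frac12\Delta p_t$. The Green function $G=-\frac12\int_0^\infty(p_t-1)\,dt$ satisfies $G,\nabla G\in L^1$ and $\Delta(G*g)=g-\int g$.

The notation $A\lesssim B$ means $A\le C(\log n)^CB$. Statements about the sample hold almost surely for large $n$. When the existence of an order is proved with auxiliary keys, Fubini's theorem transfers it to the original space.

Since $V-r(X)$ is bounded, conditionally centered and of conditional variance bounded below, there is $c_0>0$ with
$$\mathbb P[V-r(X)\ge c_0\mid X]\ge c_0,\qquad\mathbb P[V-r(X)\le-c_0\mid X]\ge c_0.\tag{8}$$
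We call observations of these two kinds *high* and *low*.

We have $p_t\le(t'/t)^{d/2}p_{t'}$ for $t\le t'$, and the ordinary density estimator $p_{h^2}*\mu_{n,0}$ is uniformly bounded. Hence, for all $\tau$, $t\ge h^2$ and $A\ge1$,
$$\frac1n\sum_{k:\,t\le t_k\le At}p_{t_k}(x-X_{\tau(k)})\le CA^{d/2}.\tag{9}$$
If $\gamma_n=1/n$, the part of $f_n^\tau$ with $2^{-j-1}<k/n\le2^{-j}$ is therefore bounded by $C$, and its integral is at most $2^{-j}$. Summing the $L^2$ norms of these parts gives
$$\max_\tau\|f_n^\tau\|_2\le C.\tag{10}$$

### 7.1. The biases produced by keys

Call a key *regular* if it has a bounded conditional density $q(x,y,u)$ given $(X,V)=(x,y)$ that is Lipschitz in $(x,y)\in\mathbb T\times[-1,1]$, uniformly in $u$. The constraints on $q\ge0$ are $\int q\,du=1$ and $\mathbb Eq(X,V,u)=1$. Put
$$w_q=\int_0^1u^{-2a}q(X,V,u)\,du,\qquad m_q(x)=f(x)\,\mathbb E[w_qZ\mid X=x].$$
By $(A_3)$, $m_q$ is Lipschitz. Let $\mathcal M$ be the convex set of those $m_q$ for which $\inf q>0$ and $m_q\in C^{s'}$, and define
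$$\mathcal Lm=\frac{\Delta m_1-r\Delta m_0}{2f},\qquad\mathcal C_0=\mathcal L\mathcal M.$$

**Lemma 7.1.** (i) *There is $\epsilon_0>0$ such that, for every Lipschitz pair $v$ with $\int v_0=0$ and $\|v\|_\infty\le\epsilon_0$, one has $\bar wF+v=m_q$ for a regular $q\ge1/2$. Moreover, $\mathcal M$ is uniformly dense in the set of all $m_q$.*

(ii) *For integrable $\xi=\xi(X,V)$, $\sup_q\mathbb E[w_q\xi]=\mathcal H(\xi)$. If $\xi$ depends only on $X$, densities $q(x,u)$ suffice.*

*Proof.* (i) The matrix $A(x)=f(x)\mathbb E[ZZ^\top\mid X=x]$ is Lipschitz, with determinant $f^2\sigma^2$. Take
$$q=1+c_a^{-1}(1-2u)\,(1,y)A(x)^{-1}v(x),\qquad c_a=\int_0^1u^{-2a}(1-2u)\,du>0.$$
This satisfies the constraints and gives $m_q=\bar wF+v$. For density, fix any regular $q$ and $\lambda\in(0,1)$, and put $v=\frac{1-\lambda}{\lambda}(p_t*m_q-m_q)$. For small $t$,
$$(1-\lambda)p_t*m_q+\lambda\bar wF=(1-\lambda)m_q+\lambda(\bar wF+v)\in\mathcal M.$$
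Let $t\downarrow0$ and then $\lambda\downarrow0$.

(ii) The rearrangement inequality gives $\le$. Conversely, choose a key with $\xi=\xi^\downarrow(U)$. Divide $(0,1)$ into $N$ equal intervals $I_j$, put $\chi_j=\mathbb P[U\in I_j\mid X,V]$, and let $q=N\chi_j$ on $I_j$. Then $\mathbb E[w_q\xi]$ is the integral (2) with $u^{-2a}$ replaced by its averages on the $I_j$. Its lower limit as $N\to\infty$ is at least $\mathcal H(\xi)$. Indeed, after subtracting a median from $\xi$, Fatou's lemma applies on $(0,1/2)$ and dominated convergence on $(1/2,1)$.

To make $q$ regular, approximate $(\chi_j)$ in probability by a Lipschitz partition of unity $(\chi_j')$, and use $N^{-1}+(1-\lambda)(\chi_j'-\mathbb E\chi_j')$ in place of $\chi_j$. For each small $\lambda>0$, this is nonnegative once the approximation is good enough. If $\xi$ depends only on $X$, condition on $X$ alone. $\square$

For $\xi\ge0$, we have $\mathcal H(\xi)=\bar w\int_0^\infty\mathbb P[\xi>z]^{1-2a}dz$. Thus the functions $g$ with $\mathcal H(|g(X)|)<\infty$ form the Lorentz space $L_{\mathcal H}=L^{\bar w,1}(\mathbb T)$. We give it the norm corresponding to a uniform $X$. It is a Banach lattice in which $\|k*g\|\le\|k\|_1\|g\|$, and $p_t*g\to g$ as $t\downarrow0$; see Bennett and Sharpley (1988) [2].

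For a finite signed measure $\psi$, put
$$\Sigma(\psi)=\sup_{m\in\mathcal M}\int(\Delta m_1-r\Delta m_0)\,d\psi.$$

**Lemma 7.2.** *If $\psi$ is smooth, or more generally if $\Sigma(\psi)<\infty$, then $\psi$, $\nabla\psi$ and $\Delta\psi$ are functions in $L_{\mathcal H}$, and*
$$\Sigma(\psi)=\mathcal H(\xi_\psi)=\lim_{t\downarrow0}\mathcal H(\xi_{p_t*\psi}).$$

*Proof.* If $\Sigma(\psi)<\infty$, testing with $m=\bar wF+(0,v_1)$ shows that $\Delta\psi$ is a finite measure. Since $\psi=\psi(\mathbb T)+G*\Delta\psi$, both $\psi$ and $\nabla\psi$ are in $L^1$. Integration by parts and Lemma 7.1(i) give
$$\Sigma(\psi)=\sup_q\Big\{\int(m_{q,1}-rm_{q,0})\,d(\Delta\psi)-\int m_{q,0}\,\ell_\psi\,dx\Big\}.\tag{11}$$
For smooth $\psi$, this identity holds directly and shows that $\Sigma(\psi)$ is finite.

We next show that $\Delta\psi$ is absolutely continuous. Let $\mathcal N$ be a compact Lebesgue-null set, and let Lipschitz functions $\chi:\mathbb T\to[0,1]$ decrease to $\mathbf 1_{\mathcal N}$. For fixed $N\ge2$, put
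$$g(x,y)=\chi(x)\frac{1\pm y}2,\qquad q=1+(g-\mathbb Eg(X,V))(N\mathbf 1_{\{u<1/N\}}-1).$$
This is a regular density as soon as $\mathbb Eg(X,V)\le1/N$. The expression in (11) tends to
$$\pm\tfrac12\bar w(N^{2a}-1)\int_{\mathcal N}f\sigma^2\,d(\Delta\psi)-\bar w\int f\ell_\psi.$$
It is bounded above for both signs and all $N$, so the integral over $\mathcal N$ vanishes. Hence $\Delta\psi\in L^1$. Now (11) and Lemma 7.1(ii) give $\mathcal H(\xi_\psi)=\Sigma(\psi)<\infty$, and therefore $\mathcal H(\xi_\psi^+)<\infty$.

By (8), the function $g_1=(c_0|\Delta\psi|-|\ell_\psi|)^+$ satisfies $c_0\mathbb P[g_1(X)>z]\le\mathbb P[\xi_\psi>z]$ for $z>0$. So $g_1\in L_{\mathcal H}$, and
$$|\Delta\psi|\le g_1/c_0+C+k*|\Delta\psi|,\qquad k=C(|G|+|\nabla G|)\in L^1.$$
Write $k$ as the sum of a bounded function and a function $k_1\ge0$ with $\|k_1\|_1\le1/2$. Then $|\Delta\psi|\le g_2+k_1*|\Delta\psi|$ with $g_2\in L_{\mathcal H}$. Iterating gives
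$$|\Delta\psi|\le\sum_{j\ge0}k_1^{*j}*g_2\in L_{\mathcal H}.$$
Convolution with $G$ and $\nabla G$ shows that $\psi,\nabla\psi\in L_{\mathcal H}$. The last assertion follows from $|\mathcal H(\xi)-\mathcal H(\xi')|\le\mathcal H(|\xi-\xi'|)$. $\square$

**Lemma 7.3.** *The set $\mathcal C$ is the closure of $\mathcal C_0$, it has nonempty interior, and the second equality of (6) holds. If $\Lambda>0$, then $0\in\mathcal C_0$.*

*Proof.* Since $\mathcal C_0$ is convex, the Hahn–Banach theorem gives
$$\operatorname{dist}(b,\mathcal C_0)=\sup\Big\{\int bf\,d\psi-\tfrac12\Sigma(\psi):\ \int f\,d|\psi|\le1\Big\}.$$
By Lemma 7.2 and homogeneity, this equals the supremum in (6), which vanishes exactly on $\mathcal C$. So $\overline{\mathcal C_0}=\mathcal C$.

Let $\bar b=\mathcal L(\bar wF)$. Given $e\in C^{s'-2}$, set
$$\lambda=\frac{2\int fe}{\int|\nabla r|^2},\qquad v_0=\lambda\Big(r-\int r\Big),\qquad v_1=G*(2fe+\lambda r\Delta r).$$
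Then $\mathcal Lv=e$ and $\|v\|_\infty\le C\|e\|_\infty$, and $v\in C^{s'}$ by the Schauder estimate. By Lemma 7.1(i), there is $\epsilon_1>0$ such that every function of $C^{s'-2}$ within $\epsilon_1$ of $\bar b$ belongs to $\mathcal C_0$. Thus $\bar b$ is interior to $\mathcal C$.

If $\Lambda>0$, then $\mathcal C$ contains the ball of radius $\Lambda/2$ around $0$. For small $\vartheta>0$, we can therefore find $b'\in\mathcal C_0$ with $\|b'+\vartheta\bar b\|_\infty\le\vartheta\epsilon_1$. Then $-b'/\vartheta\in\mathcal C_0$ as well, and $0\in\mathcal C_0$ by convexity. $\square$

**Lemma 7.4.** *There is a smooth $\psi$ with $\mathcal H(-\ell_\psi(X))<0$.*

*Proof.* Let $\mathcal M_0$ be the $L^2$ closure of the functions $m_{q,0}$ with $q=q(x,u)$ regular. It is convex, and it is bounded because $a<1/4$. Its elements are at least $f$. Define $B:L^2\to H^{-1}$ by $Bg=2\nabla r\cdot\nabla g+g\Delta r$. By Lemma 7.1(ii),
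$$\mathcal H(-\ell_\psi(X))=\sup_{g\in\mathcal M_0}\langle Bg,\psi\rangle.$$

Suppose that $Bg=0$ for some $g\in\mathcal M_0$, and let $g^\epsilon$ be its mollifications. By the lemma of Friedrichs (1944) [6], the commutator of mollification with a $C^1$ vector field tends strongly to zero on $L^2$. Hence $Bg^\epsilon\to0$ in $L^2$. But
$$\int rg^\epsilon Bg^\epsilon=\int r\operatorname{div}\big((g^\epsilon)^2\nabla r\big)\longrightarrow-\int g^2|\nabla r|^2<0,$$
a contradiction. So the weakly compact convex set $B\mathcal M_0$ avoids $0$. It is strictly separated from $0$ by some $\psi\in H^1$, which can be taken smooth by density. $\square$

### 7.2. Construction of an order

Degrees of trigonometric polynomials are counted in each variable, and $\bar V_n=n^{-1}\sum_iV_i$.

**Proposition 7.1.** *Let $\beta_n=\gamma_n=1/n$, $m\in\mathcal M$ and $\epsilon>0$. Almost surely, for large $n$, the following holds. For every pair $T$ of real trigonometric polynomials of degree at most $2/h$ such that*
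$$\int T=(1,\bar V_n),\qquad\big\|T-F-\tfrac12h^2\Delta m\big\|_\infty\le h^2n^{-\epsilon},\tag{12}$$
*there is an order $\tau$ with $\|F_n^\tau-T\|_\infty\le1/n$.*

*Proof.* We first sort by a key that produces $m$. We then remove the remaining error by exchanging observations at smaller and smaller distances in the list.

**Step 1: Reduction.** The heat equation gives
$$F_n^\tau=p_{h^2}*\big(\mu_n+\tfrac12\Delta W^\tau\big),\qquad W^\tau=\frac1n\sum_{k=1}^nZ_{\tau(k)}\int_0^{t_k-t_n}p_t(\cdot-X_{\tau(k)})\,dt.$$
Let $S$ be the Fourier projection of degree $\Omega=\lceil h^{-1}\log n\rceil$. Its Dirichlet kernel $D$ satisfies
$$|\nabla^jD(x)|\le C\Omega^j\prod_{i=1}^d\frac{\Omega}{1+\Omega|x_i|},\qquad x\in[-\tfrac12,\tfrac12]^d,\quad j=0,1,2.\tag{13}$$
In particular, $\|\nabla^jD\|_1\lesssim h^{-j}$, and $\|Sg-g\|_\infty\lesssim h^\varsigma$ for fixed $g\in C^\varsigma$.

Put $T^\flat=e^{-h^2\Delta/2}T$ and $\Theta=2G*(T^\flat-S\mu_n)$. By the first condition in (12), $\frac12\Delta\Theta=T^\flat-S\mu_n$. Hence
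$$SF_n^\tau-T=\tfrac12\Delta p_{h^2}*(SW^\tau-\Theta).$$
The Fourier coefficient of $F_n^\tau$ at $z\in\mathbb Z^d$ is $O(e^{-2\pi^2h^2|z|^2})$, so $\|F_n^\tau-SF_n^\tau\|_\infty=o(1/n)$. Write $[w]=\|w-\int w\|_\infty$. Since $\|\Delta p_{h^2}\|_1\le Ch^{-2}$, it suffices to find $\tau$ with
$$[\Theta-SW^\tau]=o(h^2/n).\tag{14}$$

**Step 2: Sorting.** Let $U$ be a regular key with $m_q=m$ and $\inf q>0$, and let $\tau_0$ sort by $U$. We claim that, for some $\epsilon'>0$,
$$[\Theta-SW^{\tau_0}]\le h^2n^{-\epsilon'}.\tag{15}$$
We prove this by showing that both terms are close to $h^2(m-F)$, up to constants.

Put $\mu_n^u=n^{-1}\sum_i\mathbf 1_{\{U_i\le u\}}Z_i\delta_{X_i}$, and let $F^u$ be the density of its expectation. The function $F^u$ is Lipschitz in $u$, and both its supremum and its Lipschitz constant in $x$ are at most $Cu$.

For $0\le t\le t_*=\max(1,t_1)$, both $\|p_t*D\|_\infty$ and $\|p_t*D\|_2^2$ are $\lesssim(h^2+t)^{-d/2}\le n$. Bernstein's exponential inequality gives, uniformly in $u$ and $t\le t_*$,
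$$\|p_t*S(\mu_n^u-F^u)\|_\infty\lesssim n^{-1/2}(h^2+t)^{-d/4}.\tag{16}$$
Uniformity follows from a union bound over a grid of polynomial size: the derivatives in $(x,t)$ are polynomially bounded, and each interval of length $1/n$ contains $O(\log n)$ keys. The integral of the right side of (16) over $[0,t_*]$ is $\lesssim h^2e_n$, where
$$e_n=(nh^4)^{-1/2}+(nh^d)^{-1/2}+h^{s'-2}.$$
By $(A_2)$, $e_n$ decreases like a power of $n$.

Let $u(t)=(1+t/h^2)^{-1/(2a)}$. Since $t_k-t_n>t$ exactly when $k<nu(t)$,
$$SW^{\tau_0}=\int_0^{t_1-t_n}p_t*S\mu_n^{\hat u(t)}\,dt,$$
where $\hat u(t)$ is an order statistic of the keys and $\sup_t|\hat u(t)-u(t)|\lesssim n^{-1/2}$. Replacing $\mu_n^{\hat u(t)}$ by $F^{u(t)}$ costs $\lesssim h^2e_n$. Removing $p_t$ then costs $\lesssim\int_0^\infty u(t)\sqrt t\,dt=Ch^3$, and extending the integral to infinity costs $\lesssim h^2n^{2a-1}$. Finally, $\int_0^\infty F^{u(t)}dt=h^2(m-F)$. Therefore
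$$\|SW^{\tau_0}-h^2(m-F)\|_\infty\lesssim h^2e_n.$$

Next, write
$$\Theta=2G*(T^\flat-T)+2G*(T-SF)+2G*S(F-\mu_n).$$
The third term is $\lesssim h^2e_n$ by (16) and the formula for $G$. For $t\ge1$ we use here $\|(p_t-1)*g\|_\infty\le Ce^{-t}\|p_{1/2}*g\|_\infty$. By (12), the second term equals $h^2m$ up to a constant and an error $\lesssim h^2(e_n+n^{-\epsilon})$.

Up to a constant, the first term is $-\int_0^{h^2}e^{-t\Delta/2}T\,dt$. Since $\Delta T=\Delta S(T-F)+S\Delta F$, we have $\|\Delta T\|_\infty\lesssim1$. Bernstein's inequality for trigonometric polynomials gives $\|\Delta^jT\|_\infty\le(Ch^{-2})^{j-1}\|\Delta T\|_\infty$ for $j\ge1$. Summing the exponential series yields $\|e^{-t\Delta/2}T-F\|_\infty\lesssim h^2$ for $t\le h^2$. Thus
$$[\Theta-h^2(m-F)]\lesssim h^2(e_n+n^{-\epsilon}),$$
and (15) follows.

**Step 3: One round of exchanges.** Fix $\eta>0$ with $3\eta\le\epsilon'$ and $(d+4)\eta\le1-ad$, and put $\theta=n^{-\eta}$. Partition $\mathbb T$ into $2^L$ equal dyadic cubes $Q$ with side in $(h\theta/2,h\theta]$. Then $L\asymp\log n$ and $n|Q|\ge n^{3\eta}$. Label the cubes by $\{0,1\}^L$, and let $Q^l$ be the cube obtained from $Q$ by changing its $l$-th digit.

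A *move from $i$ to $i'$* is the exchange of two observations $i,i'$ that occupy positions $k<k'$. Its *gap* is $t_k-t_{k'}$. It adds to $W^\tau$ the function
$$\frac1n\int_{t_{k'}-t_n}^{t_k-t_n}\big(Z_{i'}p_t(\cdot-X_{i'})-Z_ip_t(\cdot-X_i)\big)\,dt.\tag{17}$$
A *stock* of size $N\ge n^\eta$ and gap $\omega$ is a family of disjoint moves among the last $2\theta n$ positions, with gaps in $[\omega,C\omega]$. It consists, for each cube $Q$, of

- $N$ moves from an observation in $Q^l$ to one in $Q$, for each $l\le L$;
- $N$ moves from a low to a high observation within $Q$;
- $N$ moves from a high to a low observation within $Q$.

Its *capacity* is $\kappa=N\omega/(n|Q|)$.

*Claim.* If $w=Sw$ and $[w]\le\kappa/L^2$, then some of the moves of the stock change $SW^\tau$ by a function $w'$ with $[w-w']\lesssim\kappa\theta$.

To prove the claim, we may assume $\int w=0$. Put $y(Q)=n\int_Qw$, so that $|y(Q)|\le N\omega/L^2$. Let $\Phi_1,\dots,\Phi_L$ be the martingale differences of $y_0$ with respect to the successive digits of a uniformly chosen cube. Then
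$$y_0=\sum_l\Phi_l,\qquad\Phi_l(Q^l)=-\Phi_l(Q),\qquad|\Phi_l|\le N\omega/L^2.$$
Whenever $\Phi_l(Q)>0$, perform moves from $Q^l$ to $Q$ whose total gap lies in $[\Phi_l(Q)-C\omega,\Phi_l(Q)]$. Let $\nu$ be the sum, over the moves performed, of the gap multiplied by $Z_{i'}\delta_{X_{i'}}-Z_i\delta_{X_i}$. At this point,
$$|\nu_0(Q)-y_0(Q)|\le CL\omega,\qquad|\nu_1(Q)|\le N\omega/L.$$
The moves within $Q$ leave $\nu_0(Q)$ unchanged. They change $\nu_1(Q)$, in either direction, by steps between $c_0\omega$ and $2C\omega$. Since $c_0\ge2/L$ for large $n$, there are enough of them to reach $|\nu_1(Q)-y_1(Q)|\le2C\omega$.

On each cube, the measure $\nu/n-w\,dx$ now has mass of modulus $\lesssim\kappa|Q|/N$ and total variation $\lesssim\kappa|Q|$. By (13),
$$\sup_x\sum_Q|Q|\sup_{z\in Q}|\nabla^jD(x-z)|\lesssim h^{-j},\qquad j=0,1,2.\tag{18}$$
Using $j=0$ and $j=1$, we obtain $\|S\nu/n-w\|_\infty\lesssim\kappa(N^{-1}+\theta)\lesssim\kappa\theta$.

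It remains to account for the factors $p_t$ in (17). There $t\le C\theta h^2$, so
$$|p_t*D-D|\le\frac12\int_0^{C\theta h^2}p_{t'}*|\Delta D|\,dt'.$$
Each cube contains $N(2L+4)$ observations of the stock. Summing over them and using (18) with $j=2$ gives $\|w'-S\nu/n\|_\infty\lesssim\kappa\theta$. The claim is proved.

**Step 4: Iteration.** Put $\theta'=n^{-5\eta/4}$ and consider the disjoint intervals
$$I_1=(1-\theta,1-\tfrac34\theta],\qquad I_2=(1-\tfrac12\theta,1-\tfrac14\theta],\qquad I_3=(1-\theta',1).$$
Recall that $q$ is bounded above and away from zero. By (8) and Chernoff's inequality, for every $Q$ and $j$, there are at most $Cn|Q||I_j|$ observations with $X_i\in Q$ and $U_i\in I_j$. At least $cn|Q||I_j|$ of them are high, and at least $cn|Q||I_j|$ are low.

Pair observations having keys in $I_1$ with observations having keys in $I_2$, without changing their positions in $\tau_0$. This gives a stock of size $\lfloor\theta n|Q|/L^2\rfloor$ and gap of order $\theta h^2$. Its capacity is $\kappa_0\asymp h^2\theta^2/L^2$.

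The observations with keys in $I_3$ occupy the last positions, and their number is equivalent to $\theta'n$. From them we form $j_*=\lceil2/\eta\rceil+1$ further disjoint stocks, each of size $\lfloor\theta'n|Q|/L^2\rfloor$. We rearrange these last positions so that, in stock $j$, the two observations of every move are exactly
$$g_j=\big\lceil\theta'n^{1-(j-1)\eta/2}/L\big\rceil$$
places apart. This is possible because each stock has $P=O(\theta'n/L)$ moves, which fit into blocks of length $2g_j$ occupying at most $2(P+g_j)=o(\theta'n)$ positions. The capacities are $\kappa_j\asymp h^2\theta'g_j/(nL^2)$. Hence
$$\kappa_jn^{-\eta/2}\lesssim\kappa_{j+1}\quad(0\le j<j_*),\qquad\kappa_{j_*}=o(h^2/n).$$

This preliminary rearrangement involves at most $C\theta'n|Q|$ observations in each cube, all with $t_k-t_n\le C\theta'h^2$. By (18), it changes $SW^{\tau_0}$ by $\lesssim h^2\theta'^2$. In view of (15), the residual $w=\Theta-SW^\tau$ then satisfies $[w]\le\kappa_0/L^2$.

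Apply the claim to the stocks $0,1,\dots,j_*$ in turn. After round $j<j_*$, the residual is $\lesssim\kappa_jn^{-\eta}$, hence at most $\kappa_{j+1}/L^2$, so the next round applies. After the last round, (14) holds. $\square$

### 7.3. Proofs of the main results

*Proof.* (Theorem 3.1) The weights $\beta_k\prod_{j=k+1}^n(1-\beta_j)$ have sum at most one. Uniformly for $k>\epsilon n$, they are equivalent to $n^{-1}\beta_0(k/n)^{\beta_0-1}$. The positions $k\le\epsilon n$ therefore have total weight at most $\epsilon^{\beta_0}+o(1)$. The same holds for $(\gamma_k)$.

Sort by a key $U$. By the Glivenko–Cantelli theorem, $\max_k|U_{\tau(k)}-k/n|\to0$. Divide $(\epsilon,1)$ into finitely many intervals $I$ of length at most $\epsilon^2$. Discard the observations with $U_i\le\epsilon$, and give those with $U_i\in I$ the weight $\beta_0U_i^{\beta_0-1}/n$ and the bandwidth $h(\sup I)^{-a}$. Since $\|p_t-p_{t'}\|_1\le C|\log(t/t')|$, this changes $a_n^\tau$ by at most $\epsilon^{\beta_0}+C\epsilon+o(1)$ in $L^1$.

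Each interval now contributes an ordinary kernel estimator with bounded responses. Its fluctuation tends to zero uniformly by Bernstein's inequality, and its mean converges in $L^1$. Letting $\epsilon\downarrow0$, we find that $a_n^\tau$ converges in $L^1$ to $f$ times the numerator of (5). The denominator is treated in the same way, so $r_n^\tau\to\rho_U$ in measure. The set of possible limits is closed, and the space of measurable functions is separable for convergence in measure. Hence a single event of probability one serves for all keys.

Conversely, suppose that $r_n^{\tau_n}\to\rho$ in measure. Along a subsequence, the convergence holds almost everywhere, and the empirical law of $(X_{\tau_n(k)},V_{\tau_n(k)},k/n)$ converges weakly to the law of $(X,V,U)$ for some key $U$. Then $a_n^{\tau_n}$ and $f_n^{\tau_n}$ converge, as measures, to $f$ times the numerator and the denominator of (5). By (9) and the bound on the early weights, both sequences are uniformly integrable, so they converge weakly in $L^1$. By Egorov's theorem, we may pass to the limit in $a_n^{\tau_n}=r_n^{\tau_n}f_n^{\tau_n}$ on sets of measure arbitrarily close to one on which $\rho$ is bounded. Thus $\rho=\rho_U$. $\square$

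*Proof.* (Corollary 3.1) If $\beta_0=\gamma_0=1$, then (5) equals $r$. For measurable $g$ with $|g|\le1$, the key with conditional density $1+(1-2u)g(x)(y-r(x))/(2M)$ gives
$$\rho_U=r+\frac{1-\beta_0}{1+\beta_0}\,\frac{g\sigma^2}{2M}.$$
This settles the case $\beta_0\ne1$. If $\beta_0=1\ne\gamma_0$, use the density $1+(1-2u)g(x)$ with $|g|=1$ and $\mathbb Eg(X)=0$. It gives $\rho_U=r/\big(1+\frac{1-\gamma_0}{1+\gamma_0}g\big)\ne r$. $\square$

From now on $\beta_n=\gamma_n=1/n$. For every bounded $\psi$,
$$\int\psi\,(r_n^\tau-r)f_n^\tau=\frac1n\sum_{k=1}^n\big(V_{\tau(k)}\,p_{t_k}*\psi-p_{t_k}*(r\psi)\big)(X_{\tau(k)}).\tag{19}$$

*Proof.* (Proposition 3.1) Take $\psi(x)=\cos(2\pi Nx_1)$ with $N=\lceil1/h\rceil$. Since $\|p_t*(r\psi)-r\,(p_t*\psi)\|_\infty\le C\sqrt t$, the right side of (19) is
$$\frac1n\sum_k\lambda_k\zeta_{\tau(k)}+O(h),\qquad\lambda_k=e^{-2\pi^2N^2t_k},\quad\zeta_i=(V_i-r(X_i))\psi(X_i).$$
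By (8) and Hoeffding's inequality, there is $c\in(0,1/4)$ such that at least $cn$ of the $\zeta_i$ exceed $c$ and at least $cn$ are below $-c$. The averages obtained by sorting the $\zeta_i$ upwards and downwards differ by
$$\frac1n\sum_{k>n/2}(\lambda_k-\lambda_{n+1-k})(\zeta_{(k)}-\zeta_{(n+1-k)}).$$
All the terms are nonnegative, and the last $\lfloor cn\rfloor$ are bounded away from zero. For one of these two orders, (19) is therefore bounded away from zero in modulus. The Cauchy–Schwarz inequality and (10) conclude. $\square$

*Proof.* (Theorem 3.2) *Lower bound.* For $g\in C^{s'}$, we have $\|p_t*g-g-\frac t2\Delta g\|_\infty\le Ct^{s'/2}$. So, for smooth $\psi$ and uniformly in $\tau$, (19) equals
$$\frac1n\sum_i(V_i-r(X_i))\psi(X_i)+\frac{h^2}{2n}\sum_k\Big(\frac kn\Big)^{-2a}\xi_{\psi,\tau(k)}+O(h^{s'}),$$
where $\xi_{\psi,i}$ is (3) evaluated at observation $i$. The first term is $\lesssim n^{-1/2}$, hence $o(h^2)$. The second is largest when the $\xi_{\psi,i}$ are read in decreasing order. Convergence of their empirical quantiles gives
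$$\max_\tau h^{-2}\int\psi\,(r_n^\tau-r)f_n^\tau\longrightarrow\tfrac12\mathcal H(\xi_\psi).\tag{20}$$
Also, $\int gf_n^\tau\to\mathbb Eg(X)$ uniformly in $\tau$, for every continuous $g$. Since
$$\big\|h^{-2}(r_n^\tau-r)-b\big\|_\infty\int|\psi|f_n^\tau\ge\int b\psi f_n^\tau-h^{-2}\int\psi\,(r_n^\tau-r)f_n^\tau,$$
the lower bound in (6) follows by letting $\psi$ run through a countable $C^2$-dense family.

*Upper bound.* Let $J$ be a de la Vallée Poussin operator of degree at most $1/h$ and of that order. It preserves integrals, and $\|Jg-g\|_\infty=O(h^\varsigma)$ for $g\in C^\varsigma$, $\varsigma>0$. For $m\in\mathcal M$, the pair
$$T=J\big(F+\tfrac12h^2\Delta m\big)+(0,\bar V_n-\mathbb EV)$$
satisfies (12) for some $\epsilon>0$. Proposition 7.1 gives an order with $F_n^\tau=F+\frac12h^2\Delta m+o(h^2)$ uniformly. Taking the ratio, we get $r_n^\tau=r+h^2\mathcal Lm+o(h^2)$. Apply this to a countable dense subset of $\mathcal C_0$, and use Lemma 7.3. $\square$

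*Proof.* (Theorem 4.1) The limit in (1) is (6) with $b=0$. If $\Lambda<0$, choose a smooth $\psi$ with $\mathcal H(\xi_\psi)<0$. The $L^2$ bound follows from (20), (10) and the Cauchy–Schwarz inequality.

If $\Lambda>0$, Lemma 7.3 provides $m\in\mathcal M$ with $\Delta m_1=r\Delta m_0$. Put
$$\rho=Jr,\qquad T_0=J\big(f+\tfrac12h^2\Delta m_0\big)+\lambda\Big(\rho-\int\rho\Big),\qquad T_1=\rho T_0.$$
For $\lambda=0$, we have $T=F+\frac12h^2\Delta m+O(h^{s'})$, and so $\int T_1=\mathbb EV+O(h^{s'})$. As $r$ is not constant, $\int(\rho-\int\rho)^2$ stays away from zero. We can thus choose $|\lambda|\lesssim h^{s'}+n^{-1/2}$ so that $\int T_1=\bar V_n$. Then (12) holds, and Proposition 7.1 gives an order with $r_n^\tau=\rho+O(1/n)$. Finally, $\|\rho-r\|_\infty=O(h^s)$. $\square$

*Proof.* (Theorem 4.2) For $\psi$ with $\psi,\nabla\psi,\Delta\psi\in L_{\mathcal H}$, consider the finite convex function
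$$H_\psi(\sigma)=\mathcal H\big(\sigma\varepsilon\Delta\psi(X)-\ell_\psi(X)\big).$$

*Monotonicity.* We have
$$\mathcal H(\xi)=\mathbb E\xi+2a\int_0^1u^{-2a-1}\int_0^u\xi^\downarrow(v)\,dv\,du.$$
By Jensen's inequality, replacing $\xi$ by $\mathbb E[\xi\mid X]$ increases none of the inner integrals. If it changes none of them, the two variables have the same law, and strict Jensen's inequality for $\sqrt{1+z^2}$ shows that they are equal. So, for nonconstant $\psi$, $H_\psi(\sigma)>H_\psi(0)$ when $\sigma>0$. By convexity, $H_\psi$ is strictly increasing on $[0,\infty)$. For constant $\psi$, it does not depend on $\sigma$. In particular, $\Lambda=\Lambda(\sigma)$ is nondecreasing.

*Small noise.* By Lemma 7.4 and continuity of $H_\psi$, $\Lambda(\sigma)<0$ for small $\sigma$.

*Large noise.* Let $\psi$ be smooth and put $\bar\psi=\int\psi$. Convolution with $G$ and $\nabla G$ gives
$$\|\psi-\bar\psi\|_1+\|\ell_\psi-\bar\psi\Delta r\|_1\le C\|\Delta\psi\|_1.$$
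By (7) and Lemma 7.1(ii), there are two regular densities $q_\pm(x,u)$ with $\pm\mathbb E[w_{q_\pm}\Delta r(X)]>0$. One of them yields
$$H_\psi(\sigma)\ge c|\bar\psi|-C\|\Delta\psi\|_1.$$
The key with conditional density $1+(1-2u)\operatorname{sign}(\Delta\psi(X))\,\varepsilon/\|\varepsilon\|_\infty$ yields
$$H_\psi(\sigma)\ge(c\sigma-C)\|\Delta\psi\|_1-C|\bar\psi|.$$
Average these inequalities, with a small fixed weight on the second. For large $\sigma$, we get $H_\psi(\sigma)\ge c'(|\bar\psi|+\|\Delta\psi\|_1)\ge c''\mathbb E|\psi(X)|$. So $\Lambda(\sigma)>0$.

*Uniqueness of the critical level.* Suppose that $\Lambda(\sigma)=0$. By (4), $0$ is a boundary point of $\mathcal C$. Since $\mathcal C$ has nonempty interior, there is a nonzero measure $\psi$ with $\Sigma(\psi)\le0$. By Lemma 7.2, $H_\psi(\sigma)\le0$, and by (7), $\psi$ is not constant. Hence $H_\psi(\sigma')<0$ for $\sigma'<\sigma$, and mollifying $\psi$ gives $\Lambda(\sigma')<0$. So $\Lambda$ vanishes at most once, which proves the existence of $\sigma_*$.

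*The explicit bound.* Let $X$ be uniform and $\varepsilon$ symmetric, and let $\sigma$ equal the stated bound. Put $r_*=(\max r+\min r)/2$. Given $X=x$, mix the increasing and decreasing couplings of $U$ with $\varepsilon$ so that
$$\sigma\,\mathbb E[U^{-2a}\varepsilon\mid X=x]=\bar w(r_*-r(x)).$$
Then $\mathbb E[U^{-2a}\mid X]=\bar w$ and $\mathbb E[U^{-2a}V\mid X]=\bar wr_*$. For every smooth $\psi$,
$$\mathcal H(\xi_\psi)\ge\mathbb E[U^{-2a}\xi_\psi]=\bar wr_*\int\Delta\psi-\bar w\int\Delta(r\psi)=0.$$
Thus $\Lambda(\sigma)\ge0$ and $\sigma_*\le\sigma$. $\square$

*Proof.* (Corollary 5.1) The triangle inequality gives
$$\min_\tau\|r_n^\tau-r\|_\infty\le\|r_n^{\hat\tau}-r\|_\infty\le\min_\tau\|r_n^\tau-r\|_\infty+2\|\check r_n-r\|_\infty.$$
Since $\frac2{d+4}<\frac s{2s+d}<\min\big(1,\frac s{d+4}\big)$, the result follows from Theorem 4.1. $\square$

*Proof.* (Proposition 5.1) Take $\psi$ from Lemma 7.4. Conditionally on the covariates and on $\tau_n$, the variables $V_i-r(X_i)$ are independent, centered and bounded. By Hoeffding's inequality, replacing each $V_i$ by $r(X_i)$ on the right side of (19) costs $\lesssim n^{-1/2}$, which is $o(h^2)$. The argument leading to (20) then gives
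$$\limsup_nh^{-2}\int\psi\,(r_n^{\tau_n}-r)f_n^{\tau_n}\le\tfrac12\mathcal H(-\ell_\psi(X))<0.$$
The Cauchy–Schwarz inequality and (10) conclude. $\square$

## References

1. I. S. Abramson, *On bandwidth variation in kernel estimates: a square root law*, Ann. Statist. **10** (1982), 1217–1223.
2. C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.
3. L. Devroye and T. J. Wagner, *On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination*, Z. Wahrsch. Verw. Gebiete **51** (1980), 15–25.
4. H. Doosti and P. Hall, *Making a non-parametric density estimator more attractive, and more accurate, by data perturbation*, J. R. Stat. Soc. Ser. B **78** (2016), 445–462.
5. U. Einmahl and D. M. Mason, *Uniform in bandwidth consistency of kernel-type function estimators*, Ann. Statist. **33** (2005), 1380–1403.
6. K. O. Friedrichs, *The identity of weak and strong extensions of differential operators*, Trans. Amer. Math. Soc. **55** (1944), 132–151.
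7. H. Gu and J. Lafferty, *Sequential nonparametric regression*, International Conference on Machine Learning (2012), arXiv:1206.6408.
8. P. Hall, *On the bias of variable bandwidth curve estimators*, Biometrika **77** (1990), 529–535.
9. Y. Lu, W. Guo and C. De Sa, *GraB: Finding provably better data permutations than random reshuffling*, Adv. Neural Inf. Process. Syst. **35** (2022).
10. A. Mokkadem, M. Pelletier and Y. Slaoui, *The stochastic approximation method for the estimation of a multivariate probability density*, J. Statist. Plann. Inference **139** (2009), 2459–2478.
11. I. Shumailov *et al.*, *Manipulating SGD with data ordering attacks*, Adv. Neural Inf. Process. Syst. **34** (2021).
12. S. Slama, Y. Slaoui and H. Fathallah, *The stochastic approximation method for semi-recursive multivariate kernel-type regression estimation*, Theory Stoch. Process. **26 (42)** (2022), no. 1, 27–59.
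13. Y. Slaoui, *Optimal bandwidth selection for semi-recursive kernel regression estimators*, Stat. Interface **9** (2016), 375–388.
14. C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. **10** (1982), 1040–1053.
15. S. T. Tokdar, R. Martin and J. K. Ghosh, *Consistency of a recursive estimate of mixing distributions*, Ann. Statist. **37** (2009), 2502–2522.
16. S. Wang, *Insurance pricing and increased limits ratemaking by proportional hazards transforms*, Insurance Math. Econom. **17** (1995), 43–54.
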